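# Common-Prior Play by Risk-Revising Players Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which behavior in a finite game can be explained by a common prior when players use law-invariant coherent risk measures. As in Liu's model of risk-revising players, players are averse to uncertainty about types and neutral to mixing. We study exact equilibria and do not require priors to have full support. For Bayesian players, the answer is the polytope of correlated equilibria. We show that if one of two players is not risk-neutral, whatever her risk measure, then no algorithm decides whether a given rational outcome arises in an interim equilibrium, or whether a game has only one such outcome. This holds both for unrevised preferences and for preferences revised along the profile being played. Some outcomes need infinitely many types, and both problems remain undecidable on finite type spaces. At the ex ante stage, when two players share a risk measure, finite type spaces generate every outcome of every game if and only if that measure is the expectation or the essential supremum. Finally, for strictly monotone mean–AV@R measures with rational parameters, a convex body is a rational linear image of the outcome set of a rational three-player game if and only if it is effectively closed.

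**Keywords** Risk-revising players · Common prior · Correlated equilibrium · Revelation principle · Undecidability

## 1 Introduction

A game with incomplete information specifies a type space and a common prior [1], but an observer rarely knows either. For Bayesian players this causes little difficulty. Aumann [2] showed that the outcomes consistent with some common prior are exactly the correlated equilibria. Types can be replaced by action recommendations, so the possible outcomes form a polytope that can be searched by linear programming [3]. This revelation principle is the basis of robust prediction and information design in games [4].

A growing literature replaces expected losses by worst-case criteria or coherent risk measures [5, 6, 7, 8]. Liu [9] introduced risk-revising players, who enter the game with a law-invariant coherent risk measure and adapt it to their private information by the method of Pflug and Pichler [10]. Liu also proposed *commonization*, which explains observed play by risk-aversion under a common prior. Theorem 5 of [9] shows that every Bayesian equilibrium under inconsistent beliefs has such an explanation. The risk measures used there, however, are built from the beliefs to be explained and need not be law-invariant. The result leaves open what a common prior implies for players whose risk preferences are law-invariant.

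In this work, we fix the game and the risk preferences and let the type space vary, as Aumann did. Equilibria are exact, priors may give probability zero to some type profiles, and risk revisions are induced by the profile being played. We obtain four results.

1. For two players who are not both risk-neutral, it is undecidable whether a game has a unique interim equilibrium outcome, with or without risk revision. In some games, every finite type space yields one action profile while a countable type space avoids it entirely (Theorem 1).
2. In the same setting, it is undecidable whether a given rational outcome can be commonized, even when it is a correlated equilibrium for Bayesian players (Theorem 2).
3. At the ex ante stage, finite type spaces suffice for all games between two players with a common risk measure exactly when that measure is the expectation or the essential supremum (Theorem 3). These are the two time-consistent measures [10, 11].
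4. For strictly monotone mean–AV@R measures with rational parameters, we determine exactly which convex bodies are rational linear images of outcome sets of rational three-player games. They are the effectively closed ones (Theorem 4).

The first two results also hold ex ante for strictly monotone risk measures. The games that prove them do not depend on the risk preferences, so arbitrarily slight risk-aversion of a single player is enough.

The mechanism is as follows. A Bayesian player accepts a loss that is zero on average, whereas a risk-averse player with a safe alternative needs it to be zero at every type profile. This imposes an exact bilinear equation on the mixed actions of any two types who meet. Further incentives force each type to meet certain other types. Together, these constraints make the type space carry out a computation.

It is known that action recommendations can be insufficient for a single risk-conscious receiver, although finitely many signals suffice when states and actions are finite [12, 13]. Persuasion of a risk-revising receiver is studied in [14]. With a fixed finite set of scenarios, exact equilibria of games with standard coherent risk measures lie in FIXP [15]. Hardness results for correlated equilibria of concave games appear in [16]. Closest to our construction are Stein, Ozdaglar and Parrilo [17], who use dynamical systems to build infinitely supported extreme correlated equilibria in the mixed extension of matching pennies. For Bayesian players, polytopes are realized by correlated equilibria [18] and semialgebraic sets by Nash equilibria [19].

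We borrow the arithmetic of counter machines from Minsky [20], the storage of counters in probabilities from work on infinite-horizon stochastic games [21], and geometrically weighted chains of types from Rubinstein [22]. We are not aware of an earlier undecidability result for one-shot finite games with risk-averse players.

Section 2 presents the model. Section 3 connects equilibria with solutions of constraint programs. Section 4 proves the four theorems. Section 5 gives a numerical example, and Section 6 concludes.

## 2 Game model

### 2.1 Risk-averse games with an unspecified type space

A *game* $G$ has finitely many players, finite action sets $A_i$, and losses $l^i:A\to\mathbb R$ on $A=\prod_iA_i$. It is *rational* if all losses are rational.

A *type space* consists of standard Borel sets $T_i$ and a common prior $P$ on $T=\prod_iT_i$. Unlike [9], we allow infinite type sets and type profiles of probability zero. Types do not enter the losses.

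A strategy is a Borel map $\beta_i:T_i\to\Delta(A_i)$. A profile $\beta$ has *average losses* and *outcome*

$$L^i_\beta(t)=\sum_{a\in A}l^i(a)\prod_j\beta_j(a_j|t_j),\qquad \mu(a)=\mathbb E\prod_j\beta_j(a_j|t_j).$$

When $\beta$ is understood, $L^i_{a_i}$ denotes the average loss of player $i$ if she switches to the action $a_i$. As in [6, 7, 8, 9], risk is evaluated after averaging over mixed actions.

A *risk measure* will always mean a monotone, convex, translation invariant, positively homogeneous and law-invariant functional $\rho$ on the bounded random variables of a standard atomless probability space. Being a function of laws, it can be used on every type space. Player $i$ has risk measure $\rho^i$ and is *risk-neutral* if $\rho^i=\mathbb E$. The basic examples are [23]

$$\mathrm{AV@R}_\gamma(L)=\min_c\Big\{c+\frac{\mathbb E(L-c)_+}{1-\gamma}\Big\}\quad(0\le\gamma<1),\qquad \mathrm{AV@R}_1=\operatorname{ess\,sup}.$$

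**Lemma 1.** (Kusuoka representation [24, 25]). *For every risk measure $\rho$ there is a set $\mathcal K$ of probability measures on $[0,1]$ such that $\rho(L)=\sup_{m\in\mathcal K}\int\mathrm{AV@R}_\gamma(L)\,m(d\gamma)$.*

Define

$$\alpha(\rho)=\sup\{P(B):\rho(-\mathbf 1_B)=0\},$$

where $B$ ranges over events of the atomless space. We call $\rho$ *strictly monotone* if $\alpha(\rho)=0$. For instance, $\alpha(\mathrm{AV@R}_\gamma)=\gamma$, while any risk measure mixed with a positive weight on the expectation is strictly monotone. The following consequences of Lemma 1 are standard; for (ii), see also [26].

**Lemma 2.** *Let $\rho$ be a risk measure.*

*(i) $\rho(L)\ge\rho(\mathbb E[L|\mathcal G])\ge\mathbb EL$ for every sub-sigma algebra $\mathcal G$.*

*(ii) If $\rho\ne\mathbb E$, then $\rho(L)>\mathbb EL$ for every nonconstant $L$.*

*(iii) If $\rho\ne\operatorname{ess\,sup}$, then $\alpha(\rho)<1$, and $\rho(-\mathbf 1_B)=0$ if and only if $P(B)\le\alpha(\rho)$.*

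*Proof.* Each AV@R satisfies (i) by Jensen's inequality. For (ii), some $m\in\mathcal K$ differs from $\delta_0$, and $\mathrm{AV@R}_\gamma(L)>\mathbb EL$ for $\gamma>0$ and nonconstant $L$.

For (iii), suppose $\alpha(\rho)=1$. The event $B=\{L\le\operatorname{ess\,sup}L-\epsilon\}$ has probability below one, and $L\ge\operatorname{ess\,sup}L-\epsilon-2\|L\|_\infty\mathbf 1_B$. Hence $\rho(L)\ge\operatorname{ess\,sup}L-\epsilon$ for all $\epsilon>0$, so $\rho=\operatorname{ess\,sup}$.

Next, for $p=P(B)<1$ we have $\mathrm{AV@R}_\gamma(-\mathbf 1_B)=-(p-\gamma)_+/(1-\gamma)$, read as $0$ at $\gamma=1$. On each interval $[0,p_0]$ with $p_0<1$, these functions of $p$ have a common Lipschitz constant. Thus $\rho(-\mathbf 1_B)$ is nonincreasing in $p$ and continuous on $[0,1)$, which proves the claim. ∎

### 2.2 Equilibria played by risk-revising players

We use the three equilibrium notions of [9].

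**Ex ante equilibria.** A profile $\beta$ is a *risk-averse Nash equilibrium* (RANE) if $\rho^i(L^i_\beta)\le\rho^i(L^i_{(\beta_i',\beta_{-i})})$ for every player $i$ and strategy $\beta_i'$.

**Interim equilibria.** Let $\rho^i(L|t_i)$ be $\rho^i$ applied to the conditional law of $L$ given $t_i$. A profile is a *risk-averse Bayesian Nash equilibrium* (RABNE) if $\rho^i(L^i_\beta|t_i)\le\rho^i(L^i_{a_i}|t_i)$ almost surely for all $i$ and $a_i$.

For risk revision, let $\mathfrak M^i$ be the set of densities $Z$ on $T$ with $\mathbb E[LZ]\le\rho^i(L)$ for all bounded $L$. Take $\bar Z\in\mathfrak M^i$ that is *optimal*, meaning $\mathbb E[L^i_\beta\bar Z]=\rho^i(L^i_\beta)$, and set $Z_\tau=\mathbb E[\bar Z|t_i]$. The revised preference [10] is

$$\rho^i_{Z_\tau}(L|t_i)=\operatorname{ess\,sup}\big\{\mathbb E[LZ'|t_i]:\ Z'\ge0,\ \mathbb E[Z'|t_i]=1,\ Z_\tau Z'\in\mathfrak M^i\big\}.$$

A profile is a *risk-revised Bayesian Nash equilibrium* (RRBNE) if every player has an optimal $\bar Z$ for which $\rho^i_{Z_\tau}(L^i_\beta|t_i)\le\rho^i_{Z_\tau}(L^i_{a_i}|t_i)$ almost surely for all $a_i$. This is the revision used in Theorems 3 and 4 of [9].

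The next assumption lets us treat the three notions together.

**Assumption 1.** *At most one player is risk-neutral. "Equilibrium" means one fixed notion among RABNE, RRBNE and RANE. In the case of RANE, all risk measures are strictly monotone.*

An *equilibrium outcome* is the outcome of an equilibrium on some type space. Ex ante play without strict monotonicity is treated in Section 4.3.

## 3 Equilibrium analysis

In this section, we first identify games whose equilibria carry no risk. We then use them to enforce systems of equations.

### 3.1 Riskless equilibria

**Lemma 3.** *Suppose that every player has an action $o$ whose loss is always $0$, and that $\sum_il^i(a)\ge0$ for all $a$.*

*(i) If at most one player is risk-neutral, then $L^i_\beta=0$ almost surely for all $i$ in every RANE, RABNE and RRBNE.*

*(ii) Under Assumption 1, an equilibrium admits no action $a_i$ and set $U\subset T_i$ of positive probability such that $L^i_{a_i}=-1$ almost surely on $\{t_i\in U\}$.*

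*(iii) If $L^i_\beta=0$ and $\mathbb E[L^i_{a_i}|t_i]\ge0$ almost surely for all $i$ and $a_i$, then $\beta$ is a RANE, a RABNE and a RRBNE for all risk preferences.*

*Proof.* (i) Compare $\beta$ with the action $o$. In a RANE, $\rho^i(L^i_\beta)\le0$. In a RABNE, $\rho^i(L^i_\beta|t_i)\le0$. In a RRBNE, take $Z'=\bar Z/Z_\tau$ where $Z_\tau>0$ and $Z'=1$ elsewhere. Then

$$\mathbb E[L^i_\beta\bar Z|t_i]\le Z_\tau\,\rho^i_{Z_\tau}(L^i_\beta|t_i)\le0,$$

so again $\rho^i(L^i_\beta)\le0$.

In all cases $\mathbb EL^i_\beta\le0$. Since $\sum_iL^i_\beta\ge0$, all these expectations vanish and $\sum_iL^i_\beta=0$ almost surely. Lemma 2(ii), applied conditionally in the case of RABNE, gives $L^i_\beta=0$ for every player who is not risk-neutral. The zero sum gives the same for the remaining player.

(ii) At the interim stage, the types in $U$ evaluate $a_i$ at $-1$ and $\beta$ at $0$. Ex ante, switching to $a_i$ on $U$ gives the risk $\rho^i(-\mathbf 1_U)<0$.

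(iii) Every deviation has nonnegative conditional mean, and risk is at least the mean. For RRBNE, take $\bar Z=Z'=1$. ∎

### 3.2 Games that enforce programs

**Definition 1.** (Program). A *program* with $m\in\{1,2\}$ equations is a finite directed multigraph with node set $Q$, together with the following data.

- The arcs leaving each node are partitioned into one or more nonempty sets, called *requirements*.
- Each arc $e$ carries a map $F_e:[0,1]^N\times[0,1]^N\to\mathbb R^m$ that is affine in each argument and has integer coefficients.

A *state* is a pair $s=(q,\xi)$ of a node and a *label* $\xi\in[0,1]^N$. A *step* is a triple $(s,e,s')$ in which $e$ runs from the node of $s$ to the node of $s'$. It is *valid* if $F_e(\xi,\xi')=0$. A set $S$ of states is a *solution* if, for every $s\in S$ and every requirement $R$ at its node, some valid step leads from $s$ along an arc of $R$ into $S$.

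Rational equations are allowed after clearing denominators. Let $D$ be the largest number of requirements at a node.

A *flow* $w$ assigns positive weights, with finite sum, to a nonempty countable set of steps. It is *valid* if these steps are valid. Let $w(s,R)$ be the weight leaving $s$ along $R$, and let $\deg_w(s)$ be the weight leaving $s$ plus the weight entering $s$. The flow is *balanced* if

$$w(s,R)\ge\frac{\deg_w(s)}{3D}\quad\text{for all states $s$ and requirements $R$ at their nodes.}\tag{1}$$

Sums of balanced flows are balanced.

**Lemma 4.** *If $S$ is a solution and $s_0\in S$, there is a valid balanced flow on $S$ of total weight at most $2D$. If no arc enters the node of $s_0$, the flow has one step of weight $1$ from $s_0$ for each requirement, and no other step at that node.*

*Proof.* Fix one witnessing step for each $s\in S$ and each requirement. Let $\pi(s)$ be the sum of $(2D)^{-k}$ over all paths of witnessing steps from $s_0$ to $s$, where $k\ge0$ is the length. Then $\sum_s\pi(s)\le2$. Give each witnessing step from $s$ the weight $\pi(s)$. The weight leaving $s$ is at most $D\pi(s)$ and the weight entering it is at most $2D\pi(s)$, which gives (1). If no arc enters the node of $s_0$, then $\pi(s_0)=1$ and $\pi$ vanishes at the other states of that node. ∎

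We now turn a program $\Pi$ into a game $G(\Pi)$ with $m+1$ players.

**Positions and links.** A *color* is a triple $(e,\varepsilon,i)$ of an arc, a sign $\varepsilon=\pm1$ and a player $i\in\{1,2\}$. Identify the colors with distinct residues modulo a prime $\ell$. Let $H_1,H_2$ be copies of $\mathbb Z_\ell^2$. Join $(x,y)\in H_1$ to $(x',y')\in H_2$ when $y+y'=xx'$, and give this edge the residue $x+x'$. Each residue defines a perfect matching. As a point–line incidence graph, this graph has no cycle of length four.

The *positions* of player $i\in\{1,2\}$ are the elements of $Q\times H_i$. Let $e$ run from $q$ to $q'$. Each edge of color $(e,\varepsilon,i)$ joining $h\in H_i$ to $h'\in H_{3-i}$ creates a *link* of that color, from the position $(q,h)$ of player $i$ to the position $(q',h')$ of the other player. Distinct links come from distinct edges. Hence two positions are joined by at most one link, and

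$$\text{two distinct positions of one player are linked to at most one common position.}\tag{2}$$

For a position $u$ of player $i$ and a requirement $R$ at its node, let $\mathcal N(u,R,\varepsilon)$ be the set of positions reached from $u$ by links of color $(e,\varepsilon,i)$ with $e\in R$. The sets $\mathcal N(u,R,1)$ and $\mathcal N(u,R,-1)$ are disjoint.

**Actions.** Players 1 and 2 can play $o$, a *work* action $(u,b)$, or a *challenge* $(u,R,\varepsilon)$. Here $u$ is one of the player's positions, $b\in\{0,1\}^N$, and $R$ is a requirement at the node of $u$. If $m=2$, player 3 chooses between $o$ and *in*. A profile is *matched* if players 1 and 2 work at linked positions and player 3, if present, plays *in*.

**Losses.**

- The action $o$ always loses $0$.
- At a matched profile, let the link have arc $e$ and sign $\varepsilon$, with bits $b$ at its tail and $b'$ at its head. Then $l^k=\varepsilon F^k_e(b,b')$ for $k\le m$, and $l^{m+1}=-\sum_{k\le m}l^k$.
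- The challenge $(u,R,\varepsilon)$ loses $-1$ if the opponent among players 1 and 2 works at a position that is linked to $u$ and lies outside $\mathcal N(u,R,\varepsilon)$.
- Every other loss is $C=6D\bar F$, where the integer $\bar F\ge1$ bounds the absolute losses at matched profiles.

The losses sum to zero at matched profiles and when everyone plays $o$. At all other profiles they sum to at least $C-1>0$. Thus Lemma 3 applies.

A type who works at a single position $(q,h)$ has the *state* $(q,\xi)$, where $\xi$ is the mean of her bits. When two such types meet at matched profiles, the first $m$ average losses are $\varepsilon F_e(\xi,\xi')$, because $F_e$ is affine in each argument.

### 3.3 Connections between equilibria and solutions

**Proposition 1.** *Under Assumption 1, every equilibrium of $G(\Pi)$ has a solution $S$, possibly empty, such that almost surely one of the following holds:*

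*(a) everyone plays $o$;*

*(b) players 1 and 2 each work at a single position, the positions are linked, and their states lie in $S$ and form a valid step along the arc of the link.*

*On a finite type space, $|S|\le|T_1|+|T_2|$.*

*Proof.* By Lemma 3(i), almost surely all average losses vanish, and the mixed profile uses only action profiles whose losses sum to zero. Its support is a product set. So either everyone plays $o$, or all profiles in the support are matched. In the latter case, every position used by player 1 is linked to every position used by player 2.

Fix a position $u$ of player $i$, a requirement $R$ at its node and a sign $\varepsilon$. Consider the types who use $u$ but give conditional probability zero to the opponent using $\mathcal N(u,R,\varepsilon)$. For these types, the challenge $(u,R,\varepsilon)$ loses $-1$ almost surely. By Lemma 3(ii), they form a null set.

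Hence almost every type who uses $u$ meets, with positive conditional probability, positions in both $\mathcal N(u,R,1)$ and $\mathcal N(u,R,-1)$. These give two distinct positions that are linked to every position she uses. By (2), she uses only $u$. The vanishing of the average losses now says that the states of two working types form a valid step.

Let $S$ be the support of the sum of the distributions of the two players' states, on the event that they work. Then $S$ is compact and the alternatives (a) and (b) hold. By the preceding paragraphs, almost every state has a valid step into $S$ along each of its requirements. The set of states with this property is closed, since $S$ is compact and the maps $F_e$ are continuous. It therefore contains $S$, so $S$ is a solution. The bound on $|S|$ is immediate. ∎

For the converse, we associate a type space and a strategy profile with each flow $w$. Nature draws a step $(s,e,s')$ with probability proportional to $w$. She then draws a uniform sign $\varepsilon$, a uniform player $i\in\{1,2\}$, and a uniform edge $(h,h')$ of color $(e,\varepsilon,i)$, with $h\in H_i$. Player $i$ receives the type $(s,h)$ and the other player receives $(s',h')$.

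The type $((q,\xi),h)$ works at $(q,h)$ and draws independent bits with mean $\xi$. Denote their law by $x_\xi$. Player 3, if present, has one type and plays *in*. The outcome depends on $w$ only through the matrices

$$W_e(w)=\sum_{s,s'}w(s,e,s')\,x_\xi\otimes x_{\xi'}.\tag{3}$$

**Proposition 2.** *If $w$ is balanced, then this profile satisfies $\mathbb E[L^i_\beta|t_i]=0$ and $\mathbb E[L^i_{a_i}|t_i]\ge0$ for all $i$ and $a_i$. If $w$ is also valid, the profile is a RANE, a RABNE and a RRBNE for all risk preferences.*

*Proof.* Consider a type $(s,h)$ of player 1 or 2, with position $u$. Each color is a perfect matching. So every step leaving $s$ and every step entering $s$ contributes to her belief once for each sign, in proportion to its weight.

Given the step and her role in it, the sign is therefore uniform. Every work action at $u$ thus has conditional mean loss zero, as does $o$. Moreover, by (1), the opponent's position lies in each $\mathcal N(u,R,\varepsilon)$ with probability at least $1/(6D)$.

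A challenge at $u$ consequently loses $C$ with probability at least $1/(6D)$. The same holds for any action at a position $u'\ne u$. Indeed, by (2), one of the disjoint sets $\mathcal N(u,R,\pm1)$ contains no position linked to $u'$. All losses are at least $-\bar F$, so these deviations have mean at least $C/(6D)-\bar F=0$.

Both actions of player 3 have mean loss zero. If $w$ is valid, all average losses vanish and Lemma 3(iii) applies. ∎

Note that risk-neutral players need only balance. Risk-aversion is what enforces validity.

## 4 Effects of risk-aversion

### 4.1 Behaviors of equilibria

We describe a two-counter machine $M$ by storing its counters as $n=2^{c_2}3^{c_3}$. It starts in a nonterminal control state $q_0$ with $n=1$. An instruction, with $p\in\{2,3\}$, either multiplies $n$ by $p$, or tests whether $p$ divides $n$, divides if so, and branches. There are two terminal control states, acc and rej. No algorithm separates the machines that accept from those that reject [20].

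We simulate $M$ with $m=N=1$. Write $\langle q,n\rangle$ for the state whose label $\xi$ has odds $n=\xi/(1-\xi)$. For $c>0$, encode the relation $cn'=an+b$ by

$$c(1-\xi)\xi'-a\xi(1-\xi')-b(1-\xi)(1-\xi')=0.\tag{4}$$

If $n$ is finite, (4) holds exactly when $n'$ is finite and satisfies the relation. We call such arcs *affine*. The *core program* has the following nodes and requirements.

- A multiplying control state has one arc, $n'=pn$, to its successor.
- A testing control state $q$ has one requirement, with arcs $n'=n$ to new nodes $(q,j)$ for $0\le j<p$.
- The node $(q,j)$ has two requirements of one arc each. The first leads to a node int, with $n'=(n-j)/p$. The second leads to the appropriate successor of $q$, with $n'=n/p$ if $j=0$ and $n'=n$ otherwise.
- The node int has one requirement with two arcs: a loop $n'=n-1$, and an arc to acc with equation $\xi=0$.
- The node acc has a loop $n'=0$. The node rej has a loop with equation $1=0$.

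**Lemma 5.** *(i) A solution containing $\langle q_0,1\rangle$ contains every configuration in the run of $M$, and $M$ does not reject. This remains true after adding nodes and requirements, and after adding to existing requirements arcs that are never valid from states with $n\in\frac16\mathbb Z$.*

*(ii) If $M$ does not reject, the core program has a solution $S_M$ with integer odds that contains $\langle q_0,1\rangle$ and $\langle\mathrm{acc},0\rangle$. It is finite if $M$ accepts.*

*Proof.* (i) If $\langle\mathrm{int},n\rangle$ lies in a solution and $n\in\frac16\mathbb Z$, then either $n=0$ or $\langle\mathrm{int},n-1\rangle$ lies in the solution. Odds are nonnegative, so $n$ is an integer. Thus, for integer $n$, the state $\langle(q,j),n\rangle$ can lie in a solution only if $j\equiv n\pmod p$. By induction, the solution contains the whole run. It contains no state at rej with integer odds.

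(ii) Take the configurations of the run, the corresponding states $\langle(q,n\bmod p),n\rangle$, the state $\langle\mathrm{acc},0\rangle$, and all $\langle\mathrm{int},k\rangle$ with $k$ at most some value of $n$ in the run. ∎

**Theorem 1.** (Uniqueness of the outcome). *From a machine $M$ one can compute a two-player game with integer losses, in which $(o,o)$ is an equilibrium outcome and the following hold under Assumption 1.*

*(i) If $M$ rejects, every equilibrium on every type space has outcome $(o,o)$.*

*(ii) If $M$ does not reject, some equilibrium on a countable type space never uses $o$. The type space can be finite if $M$ accepts.*

*(iii) Every equilibrium with an outcome other than $(o,o)$ needs, in total, at least as many types as there are distinct configurations in the run.*

*Proof.* Add to every node of the core program a new requirement, consisting of one arc to $q_0$ with equation $2\xi'=1$. Let $\Pi$ be the resulting program and take the game $G(\Pi)$. Against $o$, every other action loses $C$, so $(o,o)$ is an equilibrium outcome.

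Every nonempty solution now contains $\langle q_0,1\rangle$. Proposition 1 and Lemma 5(i) give (i) and (iii). The set $S_M$ is still a solution, so Lemma 4 and Proposition 2 give (ii). ∎

**Corollary 1.** *Fix two players and an equilibrium notion satisfying Assumption 1.*

*(i) Uniqueness of the equilibrium outcome of a rational game is undecidable, both over all type spaces and over finite ones.*

*(ii) No algorithm approximates, with error below $1/2$, the supremum of the equilibrium probability of a given set of action profiles.*

*(iii) In some game, all finite type spaces yield $(o,o)$, while an equilibrium on a countable type space never uses $o$.*

*(iv) No computable function of the game bounds the number of types needed to obtain an outcome other than $(o,o)$, even when finitely many suffice.*

*Proof.* An algorithm for (i) or (ii) would separate accepting from rejecting machines. For (iii), take a machine that doubles $n$ forever. An accepting run never repeats a configuration, so a bound as in (iv) would bound its length and decide acceptance. ∎

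### 4.2 Commonization of a given outcome

We now suppose that the outcome is observed exactly and ask whether a common prior explains it. The difficulty is that the outcome must be written down without knowing the run of the machine. We hide the run inside a flow that always exists.

**Theorem 2.** (Commonization). *From a machine $M$ one can compute a two-player game with integer losses and a rational correlated equilibrium $\mu_M$ of that game with the following properties under Assumption 1.*

*(i) $\mu_M$ is an equilibrium outcome if and only if $M$ does not reject.*

*(ii) A finite type space suffices if $M$ accepts. Any type space that yields $\mu_M$ has at least as many types as there are distinct configurations in the run.*

*Hence it is undecidable whether a given rational outcome can be commonized, both over all type spaces and over finite ones.*

*Proof.* Add to the core program a node src with one arc $e_0$ to $q_0$, whose equation is $2\xi'=1$. Let $\sigma_0$ be the step from $\langle\mathrm{src},0\rangle$ to $\langle q_0,1\rangle$. We write $[\sigma]$ for unit weight on a step $\sigma$.

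*Padding.* On each affine arc, take the three valid steps that start from $n=2+\frac17$, $3+\frac17$ and $4+\frac17$. Call them *padding steps*. Apart from $\langle\mathrm{acc},0\rangle$, the states in these steps have odds outside $\frac16\mathbb Z$. Call those states *spare*.

For each spare state $(q,\xi_0)$ and each requirement $R$ at $q$, add to $R$ an *escape arc* to acc with equation $\xi=\xi_0$. This completes the program $\Pi$, and the game is $G(\Pi)$. Lemma 5(i) still applies.

Define a valid flow $w^0$ with the following weights:

- weight $1$ on each padding step;
- weight $\Lambda$ on the valid step along each escape arc into $\langle\mathrm{acc},0\rangle$, and on the step from $\langle\mathrm{int},0\rangle$ to $\langle\mathrm{acc},0\rangle$;
- weight $\Lambda^2$ on the loop step at $\langle\mathrm{acc},0\rangle$.

As $\Lambda\to\infty$, every ratio $w^0(s,R)/\deg_{w^0}(s)$ has limit at least $\min\{1/D,1/2\}$. So we can compute an integer $\Lambda$ for which (1) is strict at every state used by $w^0$.

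Let $\mu_M$ be the outcome associated with the flow $w^0+\delta[\sigma_0]$, for a small rational $\delta>0$ chosen below.

*The outcome is a correlated equilibrium.* Replace each step by the steps between labels in $\{0,1\}$, with weights multiplied by the entries of $x_\xi\otimes x_{\xi'}$. This preserves the matrices (3). For $w^0$, it also preserves the strict inequalities (1), which are linear. Both labels $0$ and $1$ at $q_0$ get positive degree, since $q_0$ has spare states. Hence the flow obtained from $w^0+\delta[\sigma_0]$ is balanced for small $\delta$. By Proposition 2, $\mu_M$ is an equilibrium outcome for Bayesian players.

*Necessity.* The outcome $\mu_M$ gives positive probability to links of the arc $e_0$. If it is an equilibrium outcome, the solution in Proposition 1 contains $\langle q_0,1\rangle$. By Lemma 5(i), $M$ does not reject, and the lower bound on the number of types follows.

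*Sufficiency.* Suppose $M$ does not reject. Apply Lemma 4 to $S_M\cup\{\langle\mathrm{src},0\rangle\}$, starting at $\langle\mathrm{src},0\rangle$. Use the witness $\langle\mathrm{acc},0\rangle$ for $\langle\mathrm{int},0\rangle$. This gives a valid balanced flow $w^M$ that puts weight $1$ on $\sigma_0$.

On an affine arc $n'=f(n)$, the matrix $x_\xi\otimes x_{\xi'}$ is a multiple of $(1,n)\otimes(1,f(n))$. This is a polynomial of degree at most two in $n$, so it lies in the span of the matrices of the three padding steps. The only other step of $w^M$, besides $\sigma_0$, is the one from $\langle\mathrm{int},0\rangle$, which $w^0$ also uses. Therefore there is a signed weighting $\hat w$ of the steps of $w^0$ such that

$$W_e(w^M)=W_e([\sigma_0]+\hat w)\quad\text{for all }e.$$

Since $w^M$ has total weight at most $2D$, linear algebra gives a bound on $\hat w$ that is computable from $\Pi$ alone.

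We can thus compute $\delta$ so that $w^0-\delta\hat w$ is a balanced flow for every $\hat w$ within this bound, and so that the correlated equilibrium step above applies. Then $w^0-\delta\hat w+\delta w^M$ is valid and balanced, and it has the same matrices (3) as $w^0+\delta[\sigma_0]$. By Proposition 2, it yields an equilibrium with outcome $\mu_M$. Its support is finite if $M$ accepts. ∎

The game and the outcome do not depend on the risk preferences. At the interim stage, the problem therefore stays undecidable if the observer may also choose the risk measures, provided they are not both the expectation.

### 4.3 Ex ante play and time-consistency

Assumption 1 excludes ex ante play under AV@R, because such a player ignores sure gains on sufficiently rare events. The next theorem covers every risk measure.

**Theorem 3.** (Ex ante dichotomy). *Suppose that two players share the risk measure $\rho$. The following are equivalent:*

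*(a) $\rho=\mathbb E$ or $\rho=\operatorname{ess\,sup}$;*

*(b) in every two-player game, every RANE outcome arises on a finite type space.*

*If (a) holds, it is decidable whether a rational distribution is a RANE outcome of a rational game. If (a) fails, this is undecidable for distributions with entries in $\mathbb Q+\alpha(\rho)\mathbb Q$, given by their rational coefficients. In particular, it is undecidable for rational distributions when $\alpha(\rho)$ is rational.*

*Proof.* Suppose first that (a) fails, and let $\alpha=\alpha(\rho)<1$. Add two actions $f$ and $g$ for each player to the game of Theorem 2. Against $f$, the action $f$ loses $0$ and $g$ loses $-1$. The action $o$ still always loses $0$, and all other new losses are $C$. The only new profile whose losses do not have a positive sum is $(f,f)$, where the sum is zero. Consider

$$\mu=\alpha\,\delta_{(f,f)}+(1-\alpha)\mu_M.$$

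Let a RANE have outcome $\mu$. By Lemma 3(i), its average losses vanish. As in Proposition 1, almost surely the players both play $o$, both play $f$, or use only matched profiles. The event $B$ that both play $f$ is thus known to each player and has probability $\alpha$.

Suppose a set $U$ of working types with positive probability had a challenge with sure loss $-1$. Playing that challenge on $U$ and $g$ on $B$ would give the risk $\rho(-\mathbf 1_{B\cup U})$, which is negative by Lemma 2(iii). This replaces Lemma 3(ii) in the proof of Proposition 1. The necessity argument of Theorem 2 follows, including the bound on the number of types.

Conversely, suppose $M$ does not reject. Use the equilibrium built in Theorem 2 with probability $1-\alpha$. On an event $B$ of probability $\alpha$, let a new pair of types play $(f,f)$. The loss $L$ of any deviation is at least $-1$ on $B$ and has nonnegative mean on the complement. By Lemma 2,

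$$\rho(L)\ge\rho(\mathbb E[L|\mathbf 1_B])\ge\rho(-\mathbf 1_B)=0.$$

So $\mu$ is a RANE outcome exactly when $M$ does not reject. This proves undecidability, and the machine that doubles forever refutes (b).

Now suppose that (a) holds. For $\rho=\mathbb E$, the claims are Aumann's theorem [2]. Let $\rho=\operatorname{ess\,sup}$ and take a RANE with outcome $\mu$. Let $X$ be the support of the law of $(\beta_1(t_1),\beta_2(t_2))$. Extend $l^i$ bilinearly to mixed actions, so that player $i$ has risk $c_i=\max_Xl^i$. Put $X_x=\{y:(x,y)\in X\}$.

Some $x^*$ with $X_{x^*}\neq\emptyset$ satisfies

$$\min_{x'}\max_{y\in X_{x^*}}l^1(x',y)\ge c_1.$$

Otherwise, each $x$ in the projection of $X$ has a replacement $x'$ that keeps the loss below $c_1$. By compactness, the same replacement works near $x$ with a positive margin. A finite subcover then gives a profitable deviation.

For each $\epsilon>0$, the compact convex sets $\{x':l^1(x',y)\le c_1-\epsilon\}$, $y\in X_{x^*}$, have empty intersection. By Helly's theorem, some $|A_1|$ of them already do. Letting $\epsilon\to0$ gives $y^1,\dots,y^{|A_1|}\in X_{x^*}$ with $\min_{x'}\max_jl^1(x',y^j)\ge c_1$. Let $X_0$ consist of the points $(x^*,y^j)$ and the analogous points for player 2.

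The barycenter $\mu$ lies in the relative interior of the convex hull of $\{x\otimes y:(x,y)\in X\}$. By Carathéodory's theorem, $\mu$ is therefore the outcome of a distribution on $X$ that gives positive weight to every point of $X_0$ and to at most $|A|$ other points.

Use this distribution as the prior, with each type being the mixed action it plays. Player $i$ has risk at most $c_i$, and the points of $X_0$ keep the risk of every deviation at least $c_i$. This is a RANE with at most $|A|+|A_1|+|A_2|$ types per player, which proves (b). Existence of such a RANE with outcome $\mu$ is a first-order sentence over the reals, so it is decidable [27]. ∎

Note that the exception for the essential supremum is specific to the ex ante stage. At the interim stage every type must respond optimally, and Theorems 1 and 2 apply to that measure too.

### 4.4 Shapes of outcome sets

For $v:A\to\mathbb Q^d$, let $V(G,v)$ be the set of vectors $\sum_a\mu(a)v(a)$ over all equilibrium outcomes $\mu$. For Bayesian players in a rational game, this is a rational polytope.

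A set in $\mathbb R^d$ is *effectively closed* if its complement is the union of a computably enumerable family of open rational boxes. A *rational mean–AV@R measure* has the form

$$\rho(L)=\max\{\mathbb E[LZ]:k_0\le Z\le k_1,\ \mathbb EZ=1\}$$

with rational $0<k_0<1<k_1$. It is a strictly monotone mixture of the expectation and an AV@R.

**Theorem 4.** (Characterization of outcome sets).

*(i) Let $K\subset\mathbb R^d$ be compact, convex and effectively closed, and let it contain a rational point. There are a rational three-player game $G$ and a rational $v$ such that $V(G,v)=K$ whenever Assumption 1 holds.*

*(ii) If all players of a rational game use rational mean–AV@R measures, then $V(G,v)$ is compact and effectively closed for each of RANE, RABNE and RRBNE.*

*For such players and each notion, a compact convex set with nonempty interior is thus of the form $V(G,v)$, for a rational three-player game, if and only if it is effectively closed.*

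*Proof of (i).* After a rational affine change of coordinates, $K\subset[0,1]^d$. Consider a counter machine that can also read successive binary digits of the coordinates of $z\in[0,1]^d$. At stage $k$, it reads one more digit of each coordinate. It rejects if the resulting closed dyadic cube lies inside one of the first $k$ boxes enumerating the complement of $K$. Whichever binary expansions it reads, it runs forever if and only if $z\in K$.

We simulate this machine by a program with $m=2$. Its registers are $r=(z,y,\kappa)\in[0,1]^n$. Here $y$ is a working copy of $z$, and $\kappa$ stores each counter value $c$ as $2^{-c}$. A label is $(r,\sigma,\lambda,\omega)\in[0,1]^{2n+2}$, where $\sigma_j$ is meant to equal $r_j^2$.

An *assignment arc* implements $r'_k=a_kr_{j(k)}+b_k$ for all $k$. Its first equation is

$$\sum_k\big(\sigma'_k-2r'_k(a_kr_{j(k)}+b_k)+a_k^2\sigma_{j(k)}+2a_kb_kr_{j(k)}+b_k^2\big)=0.\tag{5}$$

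The left side is affine in each label. If $\sigma_j=r_j^2$ and $\sigma_j'=r_j'^2$ for all $j$, it equals $\sum_k(r'_k-a_kr_{j(k)}-b_k)^2$, so (5) enforces the whole assignment. The second equation is free for a test.

Each control state has one requirement of assignment arcs, which implements its instruction and leaves the other registers unchanged.

- An increment halves $\kappa_j$.
- A zero test has one arc that tests $\kappa_j=1$ and one that doubles $\kappa_j$.
- Reading a digit has two arcs, $y_j'=2y_j-b$ for $b\in\{0,1\}$.

The rejecting state instead has a loop with equation $1=0$. Add a node sq with one requirement of two loops,

$$\lambda'=2\lambda-b,\qquad\omega'=4\omega-4b\lambda+b,\qquad b\in\{0,1\}.$$

Finally, give every node, including sq, the following $n+1$ further requirements of one arc each. For each $j\le n$, an arc leads to sq with $\lambda'=r_j$ and $\omega'=\sigma_j$. An assignment arc leads to the initial control state with $z'=y'=z$ and all counters zero.

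Along either loop at sq, we have $\omega'-\lambda'^2=4(\omega-\lambda^2)$. Labels are bounded, so in any solution $\omega=\lambda^2$ at sq. Hence $\sigma_j=r_j^2$ at every state of the solution, and all assignments are exact. Each state therefore starts a run on its own $z$ that never rejects. Thus $z\in K$ throughout any solution.

Conversely, fix $z\in K$. Take all states with first block $z$, with $\sigma_j=r_j^2$ and $\omega=\lambda^2$, that either lie at sq or represent a configuration reachable on input $z$. They form a solution.

Let $G$ be the game of this program. Let $v(a)$ be the first $d$ bits of player 1's action if she works, and a fixed rational point of $K$ otherwise. By Proposition 1, every element of $V(G,v)$ is an average of points of $K$, so it lies in $K$. By Lemma 4 and Proposition 2, every $z\in K$ is attained. ∎

*Proof of (ii).* Fix a player and omit her index from $k_0,k_1$. Let $\phi(u)=\max\{k_0u,k_1u\}$, and let $J$ be a compact rational interval containing all losses. For $\zeta\in[k_0,k_1]$,

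$$\Phi_\zeta(L):=\max\{\mathbb E[LZ]:k_0\le Z\le k_1,\ \mathbb EZ=\zeta\}=\min_{c\in J}\{c\zeta+\mathbb E\phi(L-c)\}.$$

Equality is attained at a quantile $c$, with $Z=k_1$ above it and $Z=k_0$ below it. The same formula holds conditionally on $t_i$, with measurable optimizers. The unrevised interim risk is $\Phi_1(L|t_i)$, and the revised risk is $\Phi_{Z_\tau}(L|t_i)/Z_\tau$.

For measurable functions $c_i(t_i)\in J$ and $\zeta_i(t_i)\in[k_0,k_1]$, consider the condition

$$\mathbb E[c_i\zeta_i+\phi(L^i_\beta-c_i)\,|\,t_i]\le\mathbb E[c'\zeta_i+\phi(L'-c')\,|\,t_i]\tag{6}$$

for all $c'\in J$ and all $L'\in\{L^i_\beta\}\cup\{L^i_{a_i}:a_i\in A_i\}$. It says that $c_i$ is a minimizer for $\Phi_{\zeta_i}(L^i_\beta|t_i)$ and that no action lowers this value. So $\beta$ is a RABNE exactly when (6) can be satisfied with $\zeta_i=1$.

Likewise, $\beta$ is a RRBNE exactly when (6) can be satisfied with $c_i$ constant and $\mathbb E\zeta_i=1$. To see necessity, take $\zeta_i=Z_\tau$ and a minimizer $c_i$ for $\Phi_1(L^i_\beta)$. Then

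$$\mathbb E[L^i_\beta\bar Z|t_i]\le\Phi_{\zeta_i}(L^i_\beta|t_i)\le c_i\zeta_i+\mathbb E[\phi(L^i_\beta-c_i)|t_i].$$

Both ends have mean $\rho^i(L^i_\beta)$, so both inequalities are equalities. For sufficiency, choose $\bar Z$ attaining $\Phi_{\zeta_i}(L^i_\beta|t_i)$. Then $\mathbb E[L^i_\beta\bar Z]=c_i+\mathbb E\phi(L^i_\beta-c_i)\ge\rho^i(L^i_\beta)$, so $\bar Z$ is optimal.

Condition (6) survives replacing the type $t_i$ by $(\beta_i(t_i),c_i,\zeta_i)$. We may therefore take the prior to be a probability measure $\nu$ on a fixed rational polytope. There, (6) is equivalent to the inequalities obtained by taking rational $c'$ and integrating against squares of rational polynomials in player $i$'s type. The side conditions are integral inequalities as well. For instance, $c_i$ is constant when $\int(c_i-\gamma_i)^2d\nu\le0$ for some $\gamma_i\in J$.

For RANE, merging types that play the same mixed action only removes deviations. So the types can be the mixed actions $x_i$. The equilibrium condition is that some $\gamma_i\in J$ satisfies

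$$\gamma_i+\int\phi(l^i(x)-\gamma_i)\,d\nu\le c'+\int\phi\big(l^i(h(x_i),x_{-i})-c'\big)\,d\nu$$

for all $c'\in J$ and all Borel maps $h:\Delta(A_i)\to\Delta(A_i)$. By density in $L^1(\nu)$, rational $c'$ and Bernstein polynomial maps with rational coefficients suffice.

In all three cases, $V(G,v)$ is a continuous image of a compact set of the form

$$\Big\{(\gamma,\nu):\int g_k(\gamma,\cdot)\,d\nu\le0\ \text{ for all }k\Big\},$$

where $(g_k)$ is a computable sequence of functions with known Lipschitz constants. Write $v(\nu)$ for the image of $\nu$. By compactness, a closed rational box $U$ misses $V(G,v)$ exactly when, for some $k$,

$$\min_{\gamma,\nu}\ \max\Big\{\operatorname{dist}(v(\nu),U),\ \max_{j\le k}\int g_j(\gamma,\cdot)\,d\nu\Big\}>0.$$

This minimum can be computed to any precision on finite grids. So these boxes can be enumerated, and their interiors cover the complement of $V(G,v)$. ∎

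For example, $V(G,v)$ can be a disk, or an interval whose right endpoint is the noncomputable limit of a computable decreasing sequence.

## 5 Numerical example

We illustrate the construction on the single arc $n'=2n$. By (4), a player at the tail of a positive link has the following losses, which change sign on a negative link.

| | $b'=0$ | $b'=1$ |
|---|---|---|
| $b=0$ | $0$ | $1$ |
| $b=1$ | $-2$ | $0$ |

Suppose that she uses $\mathrm{AV@R}_{1/3}$, plays $\xi=1/2$, and considers both signs equally likely. Her expected loss is zero whatever common label $\xi'$ the opposing types have. If $\xi'=1/2$, however, her average loss is $\pm1/4$ and her risk is $1/8$, so she prefers $o$. Her risk is zero only for $\xi'=2/3$, which doubles her odds.

Now let Nature draw the bits for $\xi=1/2$ and $\xi'=2/3$ and recommend them to the players. The outcome is unchanged. But the loss becomes $\pm2$ with probability $1/12$ each, $\pm1$ with probability $1/6$ each, and $0$ otherwise. Its risk is $1/2$. Thus action recommendations cannot replace the types.

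For the machine that doubles forever, challenges force every type at the doubling node to meet a successor. The labels $1/2,\ 2/3,\ 4/5,\ 8/9,\dots$ must then all occur, and no finite type space contains them.

## 6 Concluding remarks

For Bayesian players, the implications of a common prior are finitely many linear inequalities. We have shown that, at the interim stage, they become undecidable once one of two players has any other law-invariant coherent risk measure. No algorithmic counterpart of Aumann's theorem, and no effective general commonization procedure, is therefore available for risk-revising players.

Two features of the setting are essential. The first is exactness. Rounding mixed actions to a grid and merging types turns any RANE into an $\epsilon$-equilibrium on a finite type space, whose size depends only on the game and $\epsilon$. The second is neutrality to mixing. If risk is instead evaluated ex ante over both types and randomization, an alternative raised in [9], then recommending the realized actions preserves the law of each loss and adds no deviations. The revelation principle is then restored.

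Our games are specially constructed, and we make no claim about generic losses. We also leave open whether two players suffice in Theorem 4.
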